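# Sharing Uncertainty Between Two Actions Makes Robust Concurrent Stochastic Games Undecidable

Claude

*Autonomous unpublished manuscript*

**Abstract.** In an interval concurrent stochastic game (ICSG), every joint action has its own uncertain transition probabilities. He and Parker showed that zero-sum ICSGs are robustly determined, and that their value is the same whether nature moves first or last. We ask how far this extends when joint actions of a state *share* an unknown parameter. We consider reachability objectives, randomised history-dependent strategies, and polytopic uncertainty that is resolved once for the whole play. If the maximiser has at least two actions, a pattern of sharing guarantees either property exactly when it never links different actions of the minimiser. Outside this class, exact verification can be undecidable. We construct games with one non-absorbing state, a fixed number of actions and arbitrarily narrow intervals, in which each parameter occurs in just two joint actions. Their nature-first value is $1/2$, but it is undecidable whether their player-first value is $1/2$. Robust determinacy is therefore itself undecidable.

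## 1 Introduction

Controllers for multi-agent systems must cope both with other agents and with dynamics that are only approximately known. *Concurrent stochastic games* (CSGs) [13] model the first difficulty. *Robust Markov decision processes* (RMDPs) [11,12] model the second, by letting an adversarial *nature* select the transition probabilities from a given set.

He and Parker [10] combine the two in *robust CSGs* (RCSGs). For the zero-sum interval case, they merge nature with the minimising player to obtain an ordinary CSG. This yields a verification algorithm and two structural results. The game is *robustly determined*, and its *player-first* and *nature-first* values agree. They leave richer uncertainty models for future work.

Their reduction assumes $(s,a)$-rectangularity: nature treats each joint action separately. This is a strong assumption in a concurrent model. If an actuator of one robot has an unknown failure rate, that rate is the same whatever the other robot does, so one number appears in several joint actions. For a single agent, convex dependencies within a state are harmless, as they form the well-understood class of $s$-rectangular RMDPs [16]. We show that concurrency changes this.

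**Contributions and challenges.** We study reachability with polytopic uncertainty sets. As in the definition of the robust value in [10], nature picks one transition function for the entire play. Strategies may use randomisation and memory.

We first characterise the patterns of sharing that preserve the two structural results (Theorem 1). We also show that the gap between the values can approach $1$ (Proposition 1). Our main result, Theorem 2, is that exact verification is undecidable when parameters occur in two joint actions each, even with a single non-absorbing state. This settles the four natural forms of rectangularity, where $a_1$ is the maximiser's action and $a_2$ the minimiser's.

| Nature chooses independently for each | Determinacy and player/nature-first equivalence | Exact threshold problem |
|---|---|---|
| $(s,a_1,a_2)$ | hold [10] | decidable |
| $(s,a_2)$ | hold | decidable |
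| $(s,a_1)$ | can fail, undecidable to check | undecidable |
| $s$ | can fail, undecidable to check | undecidable |

The challenge is to store an unbounded computation in a game with one non-absorbing state. We keep it in the maximiser's mixed action. Playing an action exposes her to an unknown parameter, and she can cancel that exposure only by playing the action again with a matching probability. This passes exact numbers from one round to the next. The delicate part is to stop her from mixing different stages of the computation, which the state cannot distinguish.

**Related work.** The closest result is by Suilen and Pérez [15]. They prove that the discounted threshold problems for $s$-rectangular RMDPs and for CSGs are both PosSLP-complete. They also prove undecidability for RMDPs with dependencies *between states*. Theorem 2 shows that combining their two decidable models is already undecidable. Two of our devices also appear in their work: forcing a strategy to reproduce a probabilistic automaton, and using extra actions of the opponent to impose linear constraints on a mixed action.

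The positive half of Theorem 1 adapts the standard argument for $s$-rectangular RMDPs [15,16]. Its negative half reflects the known fact that a game against an uncorrelated team need not have a value [14]. Turn-based polytopic games are treated in [5], and the order of play under partial observability in [4].

Our hard instances can be viewed as games with vector payoffs [2], or with incomplete information on one side [1]. Enforcing an equality through two opposite objectives is familiar from multi-objective stochastic games, where Chen et al. [7] prove undecidability for *deterministic* strategies. Here randomisation is unrestricted.

## 2 Preliminaries

We write $\mathcal D(X)$ for the distributions on a finite set $X$, $|x|$ for the $\ell_1$-norm of a vector, and $\mathbf 1$ for the all-ones vector.

### 2.1 Concurrent Stochastic Games

A two-player CSG consists of a finite state set $S$, an initial state $\bar s$, finite action sets $A_1,A_2$ and a transition function $P:S\times A_1\times A_2\to\mathcal D(S)$. We call the actions of player 1 *rows* and those of player 2 *columns*. A function $g(a,b)$ of a row and a column is extended linearly to vectors, so $g(x,b)=\sum_a x(a)g(a,b)$.

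A *strategy* maps each finite history of states and joint actions to a distribution over actions. It is *memoryless* if it depends only on the current state. Player 1 maximises, and player 2 minimises, the probability $\Pr_s^{\sigma_1,\sigma_2,P}$ of reaching a target set from $s$.

**Fact 1 ([6,8,9]).** *Every finite CSG with a reachability objective has a value. Player 1 has a memoryless $\varepsilon$-optimal strategy for each $\varepsilon>0$, and player 2 has a memoryless optimal strategy. For rational data, comparing the value with a rational number is decidable.*

### 2.2 Probabilistic Automata

An *automaton* of dimension $d$ is a tuple $\mathcal A=(M_1,M_2,y_0,f)$ of rational data. Here $M_1,M_2$ are column-stochastic $d\times d$ matrices, $y_0$ is a distribution, and $f\in[-\frac14,\frac14]^d$. It is *nonnegative* if
$$f\cdot M_{j_k}\cdots M_{j_1}y_0\ge0\qquad\text{for all }k\ge0\text{ and }j_1,\dots,j_k\in\{1,2\}.$$

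**Fact 2 (Blondel and Canterini [3]).** *There is a fixed $d$ for which nonnegativity is undecidable.*

This is their theorem on strict threshold emptiness over two letters. For threshold $t\in[0,1]$ and indicator vector $F$ of the accepting states, take $f=(t\mathbf 1-F)/4$.

## 3 Robust CSGs with Shared Uncertainty

**Definition 1 (Sharing pattern).** A *sharing pattern* is a partition of $A_1\times A_2$ into *blocks*. An *RCSG* specifies a pattern at each state $s$ and, for each of its blocks $B$, a nonempty polytope $\mathcal P_{s,B}\subseteq\mathcal D(S)^B$. Its set of transition functions is $\mathcal P=\prod_{s,B}\mathcal P_{s,B}$. A pattern is *column-local* if every block lies in one column, and *row-local* if every block lies in one row.

An ICSG has singleton blocks. Taking the blocks to be the columns, the rows, or all of $A_1\times A_2$ gives the other three lines of the table above.

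**Definition 2 (Robust values, following [10]).** The *player-first*, *upper* and *nature-first* values at $s$ are
$$\begin{aligned}
V^-(s)&=\sup_{\sigma_1}\inf_{\sigma_2}\inf_{P\in\mathcal P}\Pr\nolimits_s^{\sigma_1,\sigma_2,P},\\
V^+(s)&=\inf_{\sigma_2}\sup_{\sigma_1}\inf_{P\in\mathcal P}\Pr\nolimits_s^{\sigma_1,\sigma_2,P},\\
V^N(s)&=\inf_{P\in\mathcal P}\sup_{\sigma_1}\inf_{\sigma_2}\Pr\nolimits_s^{\sigma_1,\sigma_2,P}.
\end{aligned}$$
The game is *robustly determined* if $V^-(s)=V^+(s)$ for every $s$. We omit the argument when it is $\bar s$.

Weak duality and Fact 1 give $V^-\le V^+\le V^N$. For ICSGs the three values coincide [10, Theorem 1].

**Theorem 1 (Patterns that preserve the value).** *Suppose $|A_1|\ge2$. For a sharing pattern $\pi$, the following are equivalent:*

1. *$\pi$ is column-local.*
2. *Every RCSG with pattern $\pi$ at all states has $V^-(s)=V^N(s)$ for all $s$.*
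3. *Every RCSG with pattern $\pi$ at all states is robustly determined.*

*For rational RCSGs with column-local patterns, comparing $V^-$ with a rational number is decidable.*

*Proof (Sketch).* In the column-local case, let player 2 choose a column together with the probabilities in that column. By convexity, any mixed choice of this kind is realised by a single $P$.

If a block meets two columns, it accommodates the parameter $\theta\in[-1,1]$ in one of the payoff matrices
$$\begin{pmatrix}2+\theta&-2-\theta\\-2&2\end{pmatrix},\qquad
\begin{pmatrix}2+\theta&-2\\-2&2-\theta\end{pmatrix}.\tag{1}$$
Nature wants opposite values of $\theta$ in the two columns, and this separates $V^-$ from $V^+$. The full proof is in Appendix A.1. ∎

Narrow intervals do not keep the discrepancy small.

**Proposition 1 (Maximal gap).** *For $0<\gamma\le\frac18$ and odd $n$, there is a row-local RCSG with $O(n^2)$ states and two actions per player, in which each probability ranges over an interval of length at most $2\gamma$, such that*
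$$V^-\le e^{-n\gamma^2/8}\qquad\text{and}\qquad V^+\ge1-e^{-n\gamma^2/8}.$$
*[Proof in Appendix A.2]*

One can apply the reduction of [10] to any RCSG by forgetting the sharing. This gives the *rectangular hull*, in which each joint action ranges independently over the projection of its block. For row-local games, the resulting number has an exact meaning.

**Proposition 2 (Value of the hull).** *In a row-local RCSG, the supremum in $V^-$ restricted to memoryless strategies of player 1 equals the robust value of the rectangular hull. [Proof in Appendix A.3]*

## 4 Undecidability for Row-local RCSGs

We now turn to unrestricted strategies. Fix $d$ as in Fact 2.

**Theorem 2 (Undecidability with two occurrences).** *Fix any rational $\gamma>0$. From an automaton $\mathcal A$ of dimension $d$, one can compute a rational RCSG $\mathcal G_{\mathcal A}$ such that:*

1. *It has one non-absorbing state, two absorbing states, $6d+1$ rows and $4d+8$ columns.*
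2. *Each block is either one joint action with a known distribution, or two joint actions in the same row whose polytope is a line segment.*
3. *Each probability ranges over an interval of length at most $\gamma$. All $P\in\mathcal P$ have the same support, and every round leads to an absorbing state with probability at least $\frac12$.*
4. *$V^+=V^N=\frac12$.*
5. *$V^-=\frac12$ if and only if $\mathcal A$ is nonnegative.*

*Hence, for RCSGs satisfying 1–3, it is undecidable whether $V^-\ge\frac12$, whether $V^-=V^N$, and whether the game is robustly determined.*

*Proof.* Items 1–3 hold by Definition 3 below. Item 4 is Lemma 2, and item 5 follows from Lemmas 3 and 4. At the absorbing states all three values agree. So each of the three questions is equivalent to nonnegativity of $\mathcal A$, and Fact 2 applies. ∎

**Payoff form.** The states are $\bar s$, the target $\mathit{win}$, and $\mathit{lose}$. We specify a continuation probability $c(a,b)\in\{0,\frac12\}$ and a payoff $g_\theta(a,b)$ that is affine in a parameter vector $\theta$. For a small $\zeta>0$, the joint action $(a,b)$ leads from $\bar s$ to $\bar s$, $\mathit{win}$ and $\mathit{lose}$ with respective probabilities
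$$c(a,b),\qquad \frac{1-c(a,b)}2+\zeta g_\theta(a,b),\qquad \frac{1-c(a,b)}2-\zeta g_\theta(a,b).$$
The play is absorbed almost surely, so
$$\Pr(\text{reach }\mathit{win})=\tfrac12+\zeta\,\mathbb E\Big[\sum_k g_\theta(a_k,b_k)\Big],\tag{2}$$
where the sum is over the rounds played at $\bar s$. The question is thus whether player 1 can guarantee a nonnegative expected total payoff.

**Definition 3 (Simulation game).** Let $\mathcal A=(M_1,M_2,y_0,f)$. Let $M_0$ be the matrix whose columns all equal $y_0$, and let $M_3$ be the identity. Put $\lambda=\frac1{10}$ and $H=5(2d+1)$. There are four *phases* $q$, with these constants:

| $q$ | 0 | 1 | 2 | 3 |
|---|---|---|---|---|
| $n_q$ | $0$ | $1$ | $2$ | $1$ |
| $\kappa_q$ | $0$ | $1/4$ | $3/8$ | $3/8$ |
| $\omega_q=n_q-\kappa_q$ | $0$ | $3/4$ | $13/8$ | $5/8$ |

*Rows.* There are $4d$ *control rows* $(q,i)$ and $2d+1$ *data rows* $\alpha_i,\beta_i,\tau$, where $1\le i\le d$. For $y\in\mathbb R^d_{\ge0}$, let $X_q(y)$ be the vector on rows with entries
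$$y_i\text{ at }(q,i),\qquad n_qy_i\text{ at }\alpha_i,\qquad (M_qy)_i\text{ at }\beta_i,\qquad(3-n_q)|y|\text{ at }\tau,$$
and zero elsewhere. It is linear in $y$, and $|X_q(y)|=5|y|$. For a nonnegative vector $x$ on rows, put
$$\hat x=\sum_{q=0}^3X_q\big(x(q,\cdot)\big).$$
This is linear in $x$ and agrees with $x$ on the control rows.

*Parameters.* Nature picks $\theta=(\xi,\eta,p)\in[-1,1]^d\times[-1,1]^d\times[0,1]$.

*Columns.* Six columns have the following payoffs $g=g_\theta$:

| | $\mathsf{step}$ | $\mathsf{copy}$ | $\mathsf{wait}$ | $\mathsf{stop}$ | $\mathsf{test}$ | $\mathsf{quit}$ |
|---|---|---|---|---|---|---|
| $(q,i)$, $q\le2$ | $\lambda\omega_3-\omega_q$ | $1+(1+\lambda)n_q-\omega_q$ | $\frac1{16}$ if $q=1$, else $\kappa_q$ | $\kappa_q$ | $\kappa_q$ | $3$ if $q=0$, else $\kappa_q$ |
| $(3,i)$ | $2+\lambda-\omega_3$ | $\lambda\omega_1-\omega_3$ | $\kappa_3$ | $\kappa_3$ | $\kappa_3+f_i$ | $\kappa_3$ |
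| $\alpha_i$ | $-\xi_i$ | $\lambda\xi_i$ | $0$ | $0$ | $0$ | $0$ |
| $\beta_i$ | $\lambda\eta_i$ | $-\eta_i$ | $0$ | $0$ | $0$ | $0$ |
| $\tau$ | $p$ | $0$ | $0$ | $0$ | $0$ | $-p$ |

For each data row $a$ there are two more columns. Their payoffs do not involve $\theta$ and are given by the linear forms
$$g(x,\mathsf{check}_{a,\pm})=g(x,\mathsf{stop})\pm H\big(x(a)-\hat x(a)\big).$$

*Continuation.* We set $c=\frac12$ for control rows with $q\le2$ against $\mathsf{step}$, for control rows with $q=3$ against $\mathsf{copy}$, and for all rows against $\mathsf{wait}$. Otherwise $c=0$.

Finally, put $\zeta=\min\{\gamma/2,\,1/(32H)\}$. All payoffs have absolute value at most $4H$, so the probabilities of moving to $\mathit{win}$ and $\mathit{lose}$ lie in $[\frac18,\frac58]$. Each parameter occurs in two entries of one row, and these pairs are the non-singleton blocks.

**The intended play.** A *configuration* is a pair $(q,y)$ of a phase and a distribution. Player 1 should start in $(0,y_0)$ and play $X_q(y)/5$ in configuration $(q,y)$. The *legal* moves of player 2 are
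$$(q,y)\xrightarrow{\mathsf{step}}(3,M_qy)\ \ (q\le2),\qquad
(3,y)\xrightarrow{\mathsf{copy}}(1,y),\qquad
(1,y)\xrightarrow{\mathsf{wait}}(2,y).$$
Under any other column, we define the successor to be $(0,y_0)$. From phase 3, player 2 applies $M_1$ by playing $\mathsf{copy},\mathsf{step}$, and applies $M_2$ by playing $\mathsf{copy},\mathsf{wait},\mathsf{step}$. The reachable configurations $(3,y)$ are therefore exactly those with $y=M_{j_k}\cdots M_{j_1}y_0$.

We track the payoff collected so far with the potentials
$$\Pi_q(y)=\omega_q+n_q\,\xi\cdot y\quad(q\le2),\qquad\Pi_3(y)=\omega_3+\eta\cdot y.$$
Note that $\Pi_0=0$ and $\Pi_q\ge-\kappa_q$. Put $\Pi_0^+=0$, and $\Pi_q^+=\Pi_q+2p$ for $q\ge1$.

**Lemma 1 (One-round accounting).** *Let $(q',y')$ be the successor of $(q,y)$ under a column $b$, and let $\rho=c(X_q(y),b)/5$. For every $\theta$,*
$$\Pi_q^+(y)+g_\theta(X_q(y),b)\ \ge\ \rho\,\Pi^+_{q'}(y'),$$
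*except possibly when $b=\mathsf{test}$, $q=3$ and $f\cdot y<0$. [Proof in Appendix B.1]*

**Lemma 2 (Upper and nature-first values).** *For every $\mathcal A$, we have $V^+=V^N=\frac12$.*

*Proof (Sketch).* A player who knows $\theta$ can repeat the mixed action of a configuration of least potential. Conversely, when $p=1$, player 2 holds her to payoff zero by mixing $\mathsf{quit}$ with one check. The full proof is in Appendix B.2. ∎

**Lemma 3 (The intended play suffices).** *If $\mathcal A$ is nonnegative, then $V^-\ge\frac12$.*

*Proof.* Let player 1 follow the intended play, and fix any $\sigma_2$ and $\theta$. The exception in Lemma 1 never arises. Let $Z_k=\Pi_q^+(y)/5$ if round $k$ starts at $\bar s$ in configuration $(q,y)$, and let $Z_k=0$ if the play has been absorbed.

Given the history, the two players randomise independently. So Lemma 1 shows that the expected payoff of round $k$ is at least $\mathbb E Z_{k+1}-\mathbb E Z_k$. We have $Z_0=0$, and $\mathbb EZ_k\to0$ because the potentials are bounded. The expected total payoff is therefore nonnegative, and (2) applies. ∎

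**Lemma 4 (The intended play is forced).** *If $V^-\ge\frac12$, then $\mathcal A$ is nonnegative.*

*Proof (Sketch).* We fix an optimal strategy and follow it along a legal sequence of columns. Three short continuations by player 2 force player 1 to use the correct phase, with consistent weights on the data rows. If she then used a distribution $y'$ in place of the correct $y$, nature could make her lose a positive multiple of $|y-y'|$. She therefore reproduces the automaton, and $\mathsf{test}$ exposes any negative output. The full proof is in Appendix B.3. ∎

**Memory.** Call a strategy *finite-memory* if its mixed action is determined by the state of a deterministic finite automaton that reads the history. Even determinacy does not make such strategies sufficient.

**Corollary 1 (Infinite memory).** *There is a robustly determined game $\mathcal G_{\mathcal A}$ in which player 1 can guarantee the value $\frac12$, but not with a finite-memory strategy.*

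*Proof.* Fix a memory automaton. Given its mixed actions and $\theta$, player 2 faces a finite MDP in which absorption is almost sure. The value of this MDP is the unique solution of its Bellman equations. So the existence of mixed actions that guarantee $\frac12$ for all $\theta$ is a sentence in the decidable first-order theory of the reals.

By enumerating memory automata, we can thus semi-decide whether a finite-memory strategy guarantees $\frac12$. If every nonnegative $\mathcal A$ admitted such a strategy, nonnegativity would be semi-decidable. Its complement is semi-decidable by enumerating words, so this contradicts Fact 2. ∎

**Approximation.** Theorem 2 concerns exact verification. Truncating $\mathcal G_{\mathcal A}$ after $k$ rounds changes $V^-$ by at most $2^{-k}$, and the truncated value is definable over the reals. So $V^-$ can be approximated to any precision. It follows that no positive rational computable from the game can bound all nonzero gaps $V^N-V^-$ from below.

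## 5 Conclusion

For reachability under static polytopic uncertainty, the zero-sum results of [10] extend to sharing between actions of the maximiser. They fail for every pattern that links two actions of the minimiser, provided the maximiser has a choice. With finitely many such links, each joining only two joint actions, no algorithm decides the exact threshold problem or recognises the determined games. Our construction uses a fixed number $2d+1$ of shared parameters. We leave open whether a single shared parameter already makes verification undecidable.

# Appendix

## A Proofs for Sharing Patterns

We bound $V^+$ from below using the following observation.

**Lemma A.1 (Responding to a known mixed column).** *Let $g_\theta$ be a payoff matrix that is affine in $\theta$, where $\theta$ ranges over a polytope. Suppose that for each $\theta$ some mixed row $x$ has $g_\theta(x,b)\ge r$ for all $b$. Then for each mixed column $\nu$, some mixed row $x$ has $g_\theta(x,\nu)\ge r$ for all $\theta$.*

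*Proof.* The function $g_\theta(x,\nu)$ is affine in each of $x$ and $\theta$. By the minimax theorem, $\max_x\min_\theta g_\theta(x,\nu)=\min_\theta\max_xg_\theta(x,\nu)\ge r$. ∎

### A.1 Proof of Theorem 1

**(1 ⇒ 2).** Let $\mathcal P_{s,b}\subseteq\mathcal D(S)^{A_1}$ be the product of the polytopes of the blocks in column $b$ at $s$. Define a finite CSG $\mathcal G'$ on $S$ as follows. At $s$, player 1 picks a row $a$. Simultaneously, player 2 picks a column $b$ and a vertex $Q$ of $\mathcal P_{s,b}$. The successor is drawn from $Q(a)$. Let $v$ be the value of $\mathcal G'$.

A memoryless strategy of player 2 in $\mathcal G'$ gives a memoryless $\sigma_2$ by taking the marginal on columns. It also gives a transition function $P$, whose column $b$ at $s$ is the conditional mean of $Q$ given $b$. Columns of probability zero receive any admissible value. Each $\mathcal P_{s,b}$ is convex and the columns are independent, so $P\in\mathcal P$. Conversely, every pair of a memoryless $\sigma_2$ and a $P\in\mathcal P$ arises in this way, by decomposing each column into vertices. The correspondence preserves the successor distribution of every state and row.

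Once $P$ and a memoryless strategy of one player are fixed, the other player faces a finite MDP and has a memoryless best response. So an optimal memoryless strategy of player 2 in $\mathcal G'$ yields a pair $(\sigma_2,P)$ that holds player 1 to $v$. This gives $V^N\le v$. Likewise, a memoryless $\varepsilon$-optimal strategy of player 1 in $\mathcal G'$ guarantees $v-\varepsilon$ against every $\sigma_2$ and $P$. This gives $V^-\ge v$.

All three values thus equal $v$ at every state. The argument allows the pattern to vary with the state, and decidability follows from Fact 1.

**(2 ⇒ 3).** This follows from $V^-\le V^+\le V^N$.

**(3 ⇒ 1).** Suppose a block contains $(a,b)$ and $(a',b')$ with $b\ne b'$. If $a=a'$, place the first matrix of (1) on the columns $b,b'$, using $a$ and any second row. Otherwise place the second matrix on the rows $a,a'$ and columns $b,b'$. Give all remaining entries of these two columns payoff $-3$, and all entries of other columns payoff $3$.

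Let the game end after one round, reaching the target with probability $\frac12+g_\theta/8$. This game has pattern $\pi$.

Minimising each entry over $\theta$ turns the matrices in (1) into
$$\begin{pmatrix}1&-3\\-2&2\end{pmatrix},\qquad\begin{pmatrix}1&-2\\-2&1\end{pmatrix}.$$
Each of these columns is attained by a single $\theta$. The column mixtures $(\frac58,\frac38)$ and $(\frac12,\frac12)$, respectively, give every row at most $-\frac12$. So against any mixed row, some column and some $\theta$ give payoff at most $-\frac12$. Hence $V^-\le\frac12-\frac1{16}$.

For known $\theta$, the mixed row proportional to $(2,2+\theta)$ guarantees $0$ in the first matrix. The mixed row $(\frac{4-\theta}8,\frac{4+\theta}8)$ guarantees $-\theta^2/8\ge-\frac18$ in the second. Lemma A.1 gives $V^+\ge\frac12-\frac1{64}>V^-$. ∎

### A.2 Proof of Proposition 1

The game has $n$ rounds, and its state records the round and the number of successes so far. Each non-absorbing state uses the first matrix of (1), with its own parameter. A round succeeds with probability $\frac12+\gamma(g_\theta+\frac14)$. Player 1 wins if a majority of the rounds succeed.

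Given $\sigma_2$, apply Lemma A.1 at every history. This yields a strategy under which, for all $P$, each round succeeds with conditional probability at least $\frac12+\gamma/4$. Stochastic domination and Hoeffding's inequality give the bound on $V^+$.

Given $\sigma_1$, draw the parameters independently, each being $-1$ with probability $\frac58$ and $1$ otherwise. Let player 2 use the first column where the parameter is $-1$, and the second where it is $1$. No non-absorbing state is visited twice, so the current parameter is independent of the history. Both rows then have expected payoff $-\frac12$, and each round succeeds with conditional probability $\frac12-\gamma/4$.

By Hoeffding's inequality, the average winning probability is at most $e^{-n\gamma^2/8}$. Some pair $(\sigma_2,P)$ gives at most this average. ∎

### A.3 Proof of Proposition 2

By Appendix A.1, the value of the hull is the supremum of what memoryless strategies guarantee in the hull. Fix such a strategy $\sigma_1$. In the CSG $\mathcal G'$ built from the hull, it has a deterministic memoryless best response. At each state, this response selects one column and an admissible distribution for each entry of that column.

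These entries lie in different blocks, because the pattern is row-local. So the selected distributions extend to some $P\in\mathcal P$, and $\sigma_1$ guarantees no more in the original game than in the hull. It guarantees no less, because the hull contains $\mathcal P$. ∎

## B Proofs for the Simulation Game

### B.1 Proof of Lemma 1

For a distribution $y$, write $L(q,b)=\Pi_q(y)+g(X_q(y),b)$. Substituting Definition 3 gives
$$\begin{aligned}
L(q,\mathsf{step})&=\lambda\Pi_3(M_qy)+(3-n_q)p&&(q\le2),&&\text{(B.1)}\\
L(3,\mathsf{copy})&=\lambda\Pi_1(y),&&&&\text{(B.2)}\\
L(1,\mathsf{wait})&=\tfrac12\Pi_2(y),&&&&\text{(B.3)}\\
L(3,\mathsf{step})&=(1+\lambda)(1+\eta\cdot y)+(1-\xi\cdot y)+2p,&&&&\text{(B.4)}\\
L(q,\mathsf{copy})&=(1+\lambda)n_q(1+\xi\cdot y)+(1-\eta\cdot M_qy)&&(q\le2).&&\text{(B.5)}
\end{aligned}$$

The legal moves are (B.1)–(B.3), with $\rho=\lambda,\lambda,\frac12$ respectively. For (B.1) the claim follows from $(3-n_q)p\ge2\lambda p$. For (B.2) and (B.3) it follows from $2p\ge2\rho p$.

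For any other move the successor has potential zero, so we need $\Pi_q^+(y)+g(X_q(y),b)\ge0$. There are four cases.

- The expressions (B.4) and (B.5) are nonnegative.
- The column $\mathsf{stop}$, the checks, and $\mathsf{wait}$ for $q\neq1$ all pay $\kappa_q\ge-\Pi_q(y)$. For the checks, this uses $\hat x=x$ when $x=X_q(y)$.
- The column $\mathsf{test}$ pays at least $\kappa_q$, outside the excluded case.
- The column $\mathsf{quit}$ pays $3-3p\ge0$ if $q=0$. Otherwise it pays $\kappa_q-(3-n_q)p\ge\kappa_q-2p\ge-\Pi_q^+(y)$. ∎

### B.2 Proof of Lemma 2

**Lower bound.** Fix $\theta$, and let $(q,y)$ minimise $\Pi_q^+(y)$ over the compact set of all configurations. The minimum $m$ is at most $\Pi_0^+=0$. For $b\ne\mathsf{test}$, Lemma 1 gives
$$g(X_q(y),b)\ge\rho m-m\ge0.$$
The column $\mathsf{test}$ has nonnegative entries, since $|f_i|\le\kappa_3$. So $X_q(y)/5$ earns at least zero against every column.

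Now fix $\sigma_2$. At each history, Lemma A.1 supplies a mixed row whose expected payoff against $\sigma_2$ is nonnegative for all $\theta$. By (2), $V^+\ge\frac12$.

**Upper bound.** Take $p=1$ and $h=H/(H+1)$. Let player 2 play $\mathsf{quit}$ with probability $h$, and $\mathsf{check}_{\tau,+}$ otherwise. Both columns end the game. Let $x$ be any mixed row, with weight $u_q$ on the control rows of phase $q$. Since $(1-h)H=h$, its expected payoff is
$$\sum_q\kappa_qu_q+h\big(3u_0-x(\tau)\big)+h\big(x(\tau)-\hat x(\tau)\big)
=\sum_{q\ge1}u_q\big(\kappa_q-h(3-n_q)\big).$$
This is at most zero, because $h(3-n_q)\ge\frac12>\kappa_q$. Thus $\frac12\le V^+\le V^N\le\frac12$. ∎

### B.3 Proof of Lemma 4

The strategies of player 1 form a compact product of simplices. For fixed $\sigma_2$ and $P$, the winning probability is continuous on this product, as a uniform limit of its finite-horizon truncations. An infimum of continuous functions is upper semicontinuous, so the supremum defining $V^-$ is attained. We may therefore fix a strategy $\sigma_1$ whose expected total payoff is nonnegative for all $\sigma_2$ and $\theta$.

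We only use strategies of player 2 that play a fixed word of columns. For such a word $w$, let $x_w(a)$ be the probability that the play is still at $\bar s$ after $w$ and that player 1 then plays $a$. This depends neither on $\theta$ nor on the next column. Let $G_w$ be the expected payoff collected during $w$, as a function of $\theta$. Then
$$G_{wb}=G_w+g(x_w,b),\qquad|x_{wb}|=c(x_w,b).$$
If $b$ is $\mathsf{stop}$, $\mathsf{test}$ or a check, the game ends, so $G_{wb}\ge0$ for every $\theta$.

**The effect of checks.** For any $x\ge0$, the vector $x-\hat x$ is supported on the $2d+1$ data rows. Hence some check $b$ satisfies
$$g(x,b)\ \le\ g(x,\mathsf{stop})-5|x-\hat x|\ \le\ \kappa_3|x|/5.\tag{B.6}$$
The second inequality uses $g(x,\mathsf{stop})\le\kappa_3|\hat x|/5\le\kappa_3(|x|+|x-\hat x|)/5$.

Call $w$ *legal* if it labels a sequence of legal moves from $(0,y_0)$. It then has a final configuration $(q,y)$ and a *scale* $t>0$. The scale is $\frac15$ for the empty word. It is multiplied by $\lambda$ at each $\mathsf{step}$ or $\mathsf{copy}$, and by $\frac12$ at each $\mathsf{wait}$.

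**Claim 1 (The phase is forced).** *If $w$ is legal, with phase $q$ and scale $t$, then $x_w=tX_q(y')$ for some distribution $y'$.*

*Proof.* We use induction on the length of $w$. In this claim, we take $p=0$ and $\xi,\eta\in\{\mathbf 1,-\mathbf 1\}$. Then $\Pi_q(y)$ does not depend on $y$, and we write $\Pi_q$. The hypothesis for the proper prefixes of $w$, together with (B.1)–(B.3), gives
$$G_w=t\Pi_q,\qquad|x_w|=5t.$$
Both equations also hold for the empty word.

Put $x=x_w/t$ and $\delta=|x-\hat x|$. Let $\bar x$ be $\hat x$ rescaled to have norm $5$. If $\hat x=0$, let $\bar x=X_0(y_0)$ instead. In either case $|\hat x-\bar x|=\big||\hat x|-5\big|\le\delta$, so $|x-\bar x|\le2\delta$.

We can write $\bar x=\sum_ju_jX_j(y^{(j)})$, where $u$ is a distribution on phases and each $y^{(j)}$ is a distribution. Define
$$e=\sum_ju_j\kappa_j-\kappa_q,\qquad\mu=u_1+2u_2,\qquad(m_0,m_1,m_2,m_3)=(0,1,2,0).$$
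We consider three continuations of $w$. Each ends with a check chosen as in (B.6).

*(i) An immediate check, with $\xi=\eta=-\mathbf 1$.* Here $\Pi_q=-\kappa_q$. Also $g(x,\mathsf{stop})\le g(\bar x,\mathsf{stop})+\delta$, since the entries of $\mathsf{stop}$ lie in $[0,\frac38]$. Therefore $0\le e+\delta-5\delta$, that is,
$$0\le4\delta\le e.\tag{B.7}$$

In the other two continuations, player 2 plays $b\in\{\mathsf{step},\mathsf{copy}\}$ before the check. Applying (B.6) to $x_{wb}$ gives
$$0\le\Pi_q+g(x,b)+\kappa_3c(x,b)/5.$$
The entries of these two columns have absolute value below $1.6$, and $\kappa_3c(a,b)/5\le\frac3{80}$. So every coefficient of $x$ here has absolute value at most $2$. Replacing $x$ by $\bar x$ and using (B.7), we get
$$-e\ \le\ \Pi_q+g(\bar x,b)+\kappa_3c(\bar x,b)/5.\tag{B.8}$$

*(ii) $b=\mathsf{step}$, with $\xi=\mathbf 1$ and $\eta=-\mathbf 1$.* Now $\Pi_j=2m_j-\kappa_j$ for every $j$. By (B.1) and (B.4), phase $j$ contributes $-u_j\Pi_j$ to the last two terms of (B.8). The right side is therefore $e+2m_q-2\mu$, which gives
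$$\mu-m_q\le e.\tag{B.9}$$

*(iii) $b=\mathsf{copy}$, with $\xi=-\mathbf 1$ and $\eta=\mathbf 1$, when $q\le2$.* Now $\Pi_j=-\kappa_j$ for $j\le2$, and $\Pi_3=2-\kappa_3$. By (B.5), each phase $j\le2$ contributes $-u_j\Pi_j$. By (B.2), phase 3 contributes
$$u_3\big(-\Pi_3+\lambda(\kappa_3-\kappa_1)\big)=u_3\big(-\Pi_3+\tfrac1{80}\big).$$
The right side of (B.8) is $e-(2-\frac1{80})u_3$, which gives
$$u_3\le\tfrac32e\qquad(q\le2).\tag{B.10}$$

We now use $8(\kappa_0,\kappa_1,\kappa_2,\kappa_3)=(0,2,3,3)$ and $e\ge0$.

- If $q=0$, then $8e=2u_1+3u_2+3u_3\le2\mu+3u_3\le\frac{13}2e$. So $e=0$ and $u_0=1$.
- If $q=1$, then $8e=-2u_0+u_2+u_3=(\mu-1)+2u_3-u_0\le4e-u_0$. So $e=u_0=0$, and then $u_2=u_3=0$.
- If $q\in\{2,3\}$, then $8e=-3u_0-u_1$, so $e=u_0=u_1=0$. For $q=2$, (B.10) gives $u_3=0$. For $q=3$, (B.9) gives $u_2=0$.

In all cases $u_q=1$ and $e=0$. By (B.7), $\delta=0$, so $x=\bar x=X_q(y^{(q)})$. ∎

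**Claim 2 (The distribution is forced).** *If $w$ is legal, with configuration $(q,y)$ and scale $t$, then $G_w=t\Pi_q(y)$ for $p=0$ and all $\xi,\eta\in[-1,1]^d$.*

*Proof.* The claim holds for the empty word. Assume it for $w$, and write $x_w=tX_q(y')$ using Claim 1.

If $q=0$, the only legal move is $\mathsf{step}$. Since $\Pi_0=0$ and $M_0y'=y_0$, identity (B.1) gives the claim for $w\,\mathsf{step}$.

If $q\in\{1,2\}$, let player 2 continue with $\mathsf{step},\mathsf{stop}$. By Claim 1, the last round pays $\lambda t\kappa_3$. By (B.1), the total payoff divided by $t$ is
$$\Pi_q(y)-\Pi_q(y')+\lambda\Pi_3(M_qy')+\lambda\kappa_3
=n_q\,\xi\cdot(y-y')+\lambda(1+\eta\cdot M_qy').$$
For $\eta=-\mathbf 1$ and $\xi_i=-\operatorname{sign}(y_i-y_i')$, this equals $-n_q|y-y'|$. It must be nonnegative, so $y'=y$.

If $q=3$, let player 2 continue with $\mathsf{copy},\mathsf{stop}$. By Claim 1, the last round pays $\lambda t\kappa_1$. By (B.2), the total payoff divided by $t$ is
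$$\eta\cdot(y-y')+\lambda(1+\xi\cdot y').$$
Taking $\xi=-\mathbf 1$ and $\eta_i=-\operatorname{sign}(y_i-y_i')$ again gives $y'=y$.

Thus $x_w=tX_q(y)$ whenever $q\ge1$. Identities (B.1)–(B.3) now give the claim for every legal extension of $w$ by one column. ∎

Finally, let $y=M_{j_k}\cdots M_{j_1}y_0$. Some legal word $w$ ends in $(3,y)$. Let $t$ be its scale. By Claim 2 and its proof, $G_w=t\Pi_3(y)$ when $p=0$, and $x_w=tX_3(y)$. Taking $p=0$ and $\eta=-\mathbf 1$, we obtain
$$0\le G_{w\,\mathsf{test}}=t(-\kappa_3+\kappa_3+f\cdot y)=t\,f\cdot y.$$
Hence $\mathcal A$ is nonnegative. ∎
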